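# Asymptotic Security under Partial Observation: The Damage Exponent of Almost Every Finite Plant with a Fully Mixed Nominal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who controls an actuator wants to cause damage without convincing a Bayesian defender of her presence. If the defender observes the state and actions are identifiable, the damage over $T$ steps is known to be $O(\sqrt T)$. This paper treats a defender who observes only a function of the state. The plant is a finite Markov decision process with positive probabilities, the nominal policy is fully mixed and does not maximize damage, and the attacker observes the state. For almost every such plant, the largest covert damage is $T^{\gamma+o(1)}$ with $\gamma=1-1/\kappa$, where $\kappa\in[2,\infty]$ is the critical moment of a stochastic zero dynamics. Every exponent in $[1/2,1]$ occurs with four states, and intermediate exponents occur on open sets of plants. For a class of invertible plants, $1/\gamma$ is the Kesten index of an explicit random matrix product. The results are applied to a finite-horizon signaling game whose alarms are hidden from the attacker and do not affect the plant. If the expected penalty exceeds an explicit threshold, every equilibrium has damage exponent $\gamma$, even when the defender is bluffing. Below the threshold the damage is linear.

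**Index Terms.** Bayesian methods, game theory, partial observation, security, zero dynamics.

## I. Introduction

A Bayesian defense mechanism compares the measured behavior of a plant with a model and maintains a belief that an attacker is present. Sasahara and Sandberg [1] asked whether such a mechanism can be deceived forever. For a finite Markov decision process (MDP) with distinguishable actions and pure strategies, they proved that either the belief tends to one or the attack stops. Their defender observes the whole state, and the attacker's aversion to detection is assumed rather than derived from her utility. They left the removal of both premises open.

An attacker who randomizes need never stop, so security has to be measured by the growth of the damage. Under full observation, an attacker who can gain anything obtains order $\sqrt T$ in $T$ steps if her actions are identifiable [2]. If they are not, she may obtain order $T$ with no trace at all [3]. One might expect the same alternative when sensors are scarce. We therefore ask: *how much protection does model knowledge give a defender who sees only part of the state?*

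We consider finite plants with positive probabilities and a fully mixed nominal policy that does not maximize damage. The attacker may use any randomized, history-dependent strategy. In this setting the expected alternative is false, and we determine what replaces it.

1. For almost every plant, the covert damage is $T^{\gamma+o(1)}$, where $\gamma$ is given by the moment stability of the zero dynamics. For such a plant, either a perfectly stealthy attack causes linear damage or $\gamma<1$ (Theorem 3).
2. The exponent is computable for rational plants that satisfy the regularity condition behind this law (Theorem 4). For nondegenerate square plants in the intermediate regime, it solves Kesten's equation [4] (Theorem 5).
3. In a game with hidden, passive alarms on a regular plant, all equilibria have exponent $\gamma$ once the expected penalty passes a sharp threshold (Theorem 6).
4. All exponents in $[1/2,1]$ occur, and the intermediate ones do not require exceptional parameters (Theorem 7).

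The intermediate exponents have a simple cause. To erase the trace of one manipulation from the readings, the attacker must make another. These corrections may shrink on average and yet grow along rare sequences of readings, until the actuator cannot supply them. The exponent measures how rare those sequences are.

### Related Work

Square-root laws are familiar from covert communication [5] and from steganography with Markov covers [6]. The tradeoff between damage and detectability in fully observed MDPs is studied in [2], [3], [7]. The closest result is that of Santi, Chen, and Gündüz [2], who prove the square-root law under a Kullback–Leibler (KL) budget. Our growth laws hold under that constraint as well as under a bound on the belief.

For partially observing defenders, [8] and [9] study the synthesis of deceptive policies, rather than the growth of damage with the horizon. Fijalkow, Kiefer, and Shirmohammadi [10] show that it is undecidable whether a labelled MDP can exactly reproduce the output law of a given Markov chain.

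Zero-dynamics attacks are classical for linear plants [11], and invertibility governs stealthy attacks on linear Gaussian plants [12]. The zero dynamics found here has multiplicative noise. Mean-square stabilizability under such noise goes back to [13], and its dependence on the order of the moment is studied in [14].

Several tools are borrowed. Strategies are reduced to linear flows as in [10, Lemma 2.1], and the advantage function is used as in [2]. Lemma 1 is modeled on shadowing in hyperbolic dynamics [15]. The proof of Theorem 2 uses Azéma's supermartingale of a random time [16].

### Organization and Preliminaries

Section II gives an example and the model. Section III determines the exponent, Section IV treats equilibria and bluffing, and Section V solves the example. Section VI concludes. All proofs are in the appendix.

For vectors, $|z|$ is the $\ell^1$ norm. A *word* is a sequence $w=y_0\cdots y_k$ of readings, and $|w|=k$ is its level. If $v$ ends with the first letter of $w$, then $v*w$ is their concatenation with that letter written once, so $|v*w|=|v|+|w|$. Constants $C$ may change between lines and never depend on the horizon or the strategy.

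## II. Modeling using Partially Observed Signaling Games

### A. Motivating Example

A water tank has an unmeasured level $e\in\{-1,1\}$, and a downstream meter gives a reading $y\in\{-1,1\}$. The pump command $a\in\{-1,1\}$ is nominally a fair coin. The state $x=(e,y)$ starts uniformly distributed and moves according to

$$
P(e',y'|e,y,a)=\frac14\left(1+\frac{y'e(4-a)}{10}+\frac{e'am}{4}\right),\qquad
m=\begin{cases}\mu e,&y'=1,\\ 1,&y'=-1,\end{cases}\tag{1}
$$

where $0<\mu<2$. The damage per step is $e$. Nominally, the readings are independent fair coins. In every state the two commands give different laws to the next reading, so the obvious analogue of [1, Assumption 1] holds.

Suppose the attacker has given $e$ a conditional mean $\beta$, given the readings. To keep the next reading fair, she must give $ea$ the conditional mean $4\beta$. If the next reading is $1$, this changes the bias to $\mu\beta$. If it is $-1$, she can reset the bias.

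Over $T$ steps she meets a run of about $\log_2T$ ones. For $\mu>1$ she can therefore afford an initial bias of only about $T^{-\log_2\mu}$. This suggests damage of order $T^{1-\log_2\mu}$, which Section V shows to have the optimal exponent for $1<\mu<\sqrt2$.

### B. Game Formulation

The plant has finite state and action sets $\mathcal X$ and $\mathcal A$, a kernel $P(x'|x,a)$, and an initial law $P_0$. The defender, or *receiver*, observes $Y_k=h(X_k)$, where $h$ maps $\mathcal X$ onto $\mathcal Y$. Put $\mathcal X_y=h^{-1}(y)$. A noisy sensor is modeled by including its reading in the state.

The *sender* chooses the actions. A benign sender follows a stationary policy $b(a|x)$. A malicious sender follows any behavior strategy $s=(s_k(a|x_{0:k},a_{0:k-1}))_{k\ge0}$. The resulting laws are $\mathbb P$ and $\mathbb P^s$, with expectations $\mathbb E$ and $\mathbb E^s$. Define

$$
\nu(w)=\mathbb P(Y_{0:k}=w),\qquad L_w=\frac{\mathbb P^s(Y_{0:k}=w)}{\nu(w)},\qquad L_k=L_{Y_{0:k}}.
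$$

With prior $\pi_0\in(0,1/2)$, the belief in an attack is $\pi_k=\pi_0L_k/(\pi_0L_k+1-\pi_0)$.

The damage function $d:\mathcal X\times\mathcal A\to\mathbb R$ is normalized to have nominal long-run mean zero. Let $D_T=\sum_{k=0}^Td(X_k,A_k)$, and let $d^*$ be the largest long-run mean of $d$ over all strategies. Two assumptions are in force throughout.

**Assumption 1.** All values $P(x'|x,a)$, $P_0(x)$, and $b(a|x)$ are positive.

**Assumption 2.** The attacker has something to gain: $d^*>0$.

*Remark:* Positivity of $b$ lets the attacker perturb the nominal behavior in either direction, as an additive attack does in a linear plant. If $d$ depends only on the state, only the nominal transition matrix matters. A deterministic controller is then covered whenever its transition law at each $x$ is a strictly positive mixture of the laws $P(\cdot|x,a)$. An example is (1) with an added nominal command $a=0$.

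**Definition 1 (Covert Damage).** Fix $\Lambda>1$ or $\delta>0$. The covert damage $V_T$ is the supremum of $\mathbb E^sD_T$ subject to either

$$
L_w\le\Lambda\ \text{ whenever }|w|\le T,\qquad\text{or}\qquad \mathbb E^s\log L_T\le\delta .
$$

The first constraint caps the belief, and the second is a KL budget. The first implies the second with $\delta=\log\Lambda$. We prove lower bounds under the first and upper bounds under the second, so every growth law below holds for both.

The game $\mathcal G_T$ is played at times $0,\dots,T$. At each step the receiver decides whether to raise an alarm, and she earns one if the decision matches the sender's type. As in the passive bluffing of [1], alarms do not affect the plant and are not seen by the sender.

The malicious sender believes that, with probability $q\in(0,1]$, the receiver is aware of the vulnerability and has prior $\pi_0$. Otherwise the receiver has prior zero and never raises an alarm. The sender's payoff is $D_T$ minus $\ell>0$ times the number of alarms. We use a finite horizon because a long-run average cannot distinguish sublinear damages. The game is finite, so Bayesian Nash equilibria exist.

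## III. Analysis: The Damage Exponent

### A. Stochastic Zero Dynamics

For $z\in\mathbb R^{\mathcal X\times\mathcal A}$, write

$$
\bar z(x)=\sum_az(x,a),\qquad (zP)(x')=\sum_{x,a}z(x,a)P(x'|x,a).
$$

An *array* $\zeta$ assigns to each word $w$ ending in $y$ a vector $\zeta_w$ supported on $\mathcal X_y\times\mathcal A$. Its *defect* is

$$
(\partial\zeta)_w=\sum_y\bar\zeta_{wy}-\zeta_wP ,
$$

and $\zeta$ is a *flow* if $\partial\zeta=0$.

Every strategy gives the flow $f_w(x,a)=\mathbb P^s(Y_{0:k}=w,X_k=x,A_k=a)$. Conversely, induction on $k$ shows that a nonnegative flow with $\sum_y\bar f_y=P_0$ is generated by playing $a$ with probability $f_w(x,a)/\bar f_w(x)$. The nominal flow is denoted by $n$.

Let $Z_y$ be the space of vectors supported on $\mathcal X_y\times\mathcal A$ whose entries sum to zero. An array is *balanced* if its values lie in these spaces, and a balanced flow is *silent*. Adding a silent flow to $n$ leaves the law of the readings unchanged, but may produce negative probabilities. We therefore measure its size relative to $\nu$:

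$$
\|\zeta\|_{p,k}=\Big(\sum_{|w|=k}\nu(w)\big(|\zeta_w|/\nu(w)\big)^p\Big)^{1/p},\qquad
\operatorname{gr}_p(\zeta)=\limsup_{k\to\infty}\|\zeta\|_{p,k}^{1/k}.
$$

For $p=\infty$ the norm is the maximum of the ratios. The same notation applies to any family of numbers or vectors indexed by words. A silent flow is *$p$-stable* if $\operatorname{gr}_p(\zeta)<1$. Its total damage $\langle\zeta,d\rangle=\sum_w\langle\zeta_w,d\rangle$ then converges absolutely.

**Definition 2 (Critical Moment).** A *zero-dynamics attack* is a silent flow with $\zeta_y=0$ for every one-letter word $y$. A $p$-stable one is *harmful* if $\langle\zeta,d\rangle\ne0$. Set

$$
\kappa=\sup\big(\{2\}\cup\{p\ge2:\text{a harmful $p$-stable zero-dynamics attack exists}\}\big),\qquad \gamma=1-1/\kappa .
$$

This definition involves only a linear system. Horizons, beliefs, and positivity constraints do not appear in it.

For $z\in Z_y$, let $\lambda_p(z)$ be the infimum of $\operatorname{gr}_p(\zeta)$ over silent flows with $\zeta_y=z$, with $\inf\emptyset=\infty$. The sublevel sets of $\lambda_p$ are nested subspaces, so $\lambda_p$ takes finitely many values. These play the role of the moduli of the zeros of a linear plant.

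**Definition 3 (Regular Plants).** The plant is *$p$-hyperbolic* if $\lambda_p$ never equals one. It is *regular* if it is $p$-hyperbolic for a dense set of $p\in[2,\infty)$.

### B. Bounds on the Damage

The first result converts a zero-dynamics attack into an actual strategy.

**Theorem 1.** Let $\Lambda>1$.

1. There is $c_1>0$ such that $V_T\ge c_1\sqrt T$ for all large $T$.
2. Suppose a harmful $p$-stable zero-dynamics attack exists, where $2\le p\le\infty$. Then there are $c_1>0$ and a single strategy with $L_w\le\Lambda$ for all $w$ and $\mathbb E^sD_T\ge c_1T^{1-1/p}$ for all large $T$. If $p=\infty$, one can take $L_w\equiv1$.

The converse is harder, because a covert attack need not cancel its trace exactly. The next lemma shows that approximate cancellation is always close to exact cancellation.

**Lemma 1.** Let the plant be $p$-hyperbolic, where $2\le p<\infty$. There is $C$ such that every finitely supported balanced array $\zeta$ admits a $p$-stable zero-dynamics attack $\xi$ with

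$$
\sum_k\|\zeta-\xi\|_{p,k}\le C\Big(\|\zeta\|_{p,0}+\sum_k\|\partial\zeta\|_{p,k}\Big).
$$

Let $\tau_\Lambda$ be the first time at which $L_k>\Lambda$.

**Theorem 2.** Let $2\le p<\infty$. Suppose the plant is $p$-hyperbolic and has no harmful $p$-stable zero-dynamics attack. There is $C$ such that, for all strategies $s$ and all $T,\Lambda\ge1$:

1. $\mathbb E^s\max_{t\le T,\ t<\tau_\Lambda}|D_t|\le C\Lambda T^{1-1/p}$.
2. $\mathbb E^s\max_{t\le T}|D_t|\le C(1+\mathbb E^s\log L_T)\,T^{1-1/p}$.
3. $\mathbb P^s$-almost surely, either $\pi_k\to1$ or $|D_k|=O(k^{1-1/p}\log^2k)$.

### C. The Exponent Law

Hyperbolicity is generic because adding noise to the plant strictly stabilizes its zero dynamics.

**Lemma 2.** Fix $h$, $b$, $P_0$, and $p\in[2,\infty]$. For a positive probability vector $\omega$ on $\mathcal X$, let

$$
P^\theta(x'|x,a)=\theta P(x'|x,a)+(1-\theta)\omega(x').
$$

Then $P^\theta$ is $p$-hyperbolic for all but at most $|\mathcal X||\mathcal A|$ values of $\theta\in(0,1]$. Consequently, Lebesgue-almost every kernel is $p$-hyperbolic for all rational $p\ge2$ and for $p=\infty$.

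We can now state the main result.

**Theorem 3.** Let Assumptions 1 and 2 hold. For every regular plant,

$$
V_T=T^{\gamma+o(1)} .
$$

Moreover, under every strategy, almost surely either $\pi_k\to1$ or $|D_T|\le T^{\gamma+o(1)}$. If the plant is also $2$-hyperbolic and $\infty$-hyperbolic, exactly one of the following holds.

1. $\kappa=2$ and $V_T=\Theta(\sqrt T)$.
2. $2<\kappa<\infty$ and $1/2<\gamma<1$.
3. $\kappa=\infty$, and some strategy causes expected damage $\Theta(T)$ while the belief stays constant.

For fixed $h$, $b$, and $P_0$, all these conclusions hold for almost every kernel $P$. The exceptional set does not depend on $d$.

For these plants, model knowledge yields a power saving unless an attack of linear damage is perfectly invisible. The saving can be much smaller than the square-root law predicts.

*Remark:* Enough distinct readings restore the square-root law. Suppose $|\mathcal X_y|(|\mathcal A|-1)<|\mathcal Y|$ for all $y$. An earliest nonzero value $z$ of a zero-dynamics attack has $\bar z=0$, and $zP$ has zero mass on every $\mathcal X_{y'}$. For almost every $P$, these equations force $z=0$ by a dimension count. Case 1 then holds.

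Although exact imitation is undecidable for general labelled MDPs [10], the exponent of a regular plant has finite certificates.

**Theorem 4.** There is an algorithm that, given a regular plant with rational $P$, $P_0$, $b$, and $d$, computes $\gamma$ to any prescribed precision.

### D. Square Plants and the Kesten Index

Call a plant *square* if $|\mathcal A|=|\mathcal Y|\ge2$ and all sets $\mathcal X_y$ have the same size, at least two. The restriction $P_y$ of $z\mapsto zP$ to $\mathbb R^{\mathcal X_y\times\mathcal A}$ is then a square matrix. Suppose each $P_y$ is invertible. Let $F_y$ be the space of zero-sum vectors on $\mathcal X_y$, and define

$$
B_{yy'}:F_{y'}\to F_y,\qquad B_{yy'}u=\overline{uP_y^{-1}} .
$$

For $w=y_0\cdots y_k$, put $B_w=B_{y_0y_1}\cdots B_{y_{k-1}y_k}$, and let

$$
\Psi(\alpha)=\lim_{k\to\infty}\big(\mathbb E\|B_{Y_{0:k}}\|^\alpha\big)^{1/k}.
$$

The family $B$ is *irreducible* if subspaces $W_y\subset F_y$ satisfying $B_{yy'}W_{y'}\subset W_y$ for all $y,y'$ must be all zero or all full. We exclude damages that can be read directly from the sensor, namely those of the form

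$$
d(x,a)=\sum_{x'}P(x'|x,a)\big[\phi(h(x),h(x'))+\psi(x)-\psi(x')\big].\tag{2}
$$

**Theorem 5.** Consider a square plant with invertible $P_y$, irreducible $B$, and $d$ not of the form (2).

1. If $\Psi(2)<1$, then $V_T=\Theta(\sqrt T)$.
2. If $\Psi(1)<1<\Psi(2)$, then $V_T=T^{1/\alpha+o(1)}$, where $\alpha$ is the unique solution in $(1,2)$ of $\Psi(\alpha)=1$.
3. If $\Psi(1)>1$, then $V_T=\Theta(T)$.

Invertibility and irreducibility hold for almost every square kernel, and the functions (2) form a proper subspace.

*Remark:* The equation $\Psi(\alpha)=1$ is the one that determines the tail index of a linear recursion with random coefficients [4]. Heuristically, the defender must invert the plant to estimate the damage. The inverse has tails of index $\alpha$, so its sums fluctuate on the scale $T^{1/\alpha}$, and the attacker hides within those fluctuations. The proof does not use this interpretation.

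## IV. Application: Equilibria and Defensive Bluffing

So far, covertness has been imposed as a constraint. We now derive the same exponent from the utilities alone.

**Theorem 6.** Let the plant be regular. For each $T$, let $s$ be the malicious sender's strategy in any equilibrium of $\mathcal G_T$.

1. If $q\ell>d^*$, then $\mathbb E^sD_T=T^{\gamma+o(1)}$. The expected number of alarms raised by the aware receiver is at most $T^{\gamma+o(1)}$.
2. If $q\ell<d^*$, then $\mathbb E^sD_T\ge(d^*-q\ell)T-C$.

For $q=1$, the inequality $\ell>d^*$ takes the place of the detection-aversion hypothesis of [1]. For $q<1$, the damage is the same whether or not the receiver is actually aware, since alarms do not affect the plant.

Thus, when $\gamma<1$, a bluff makes the damage sublinear if $q>d^*/\ell$ and fails if $q<d^*/\ell$. The corresponding result of [1] gives the existence of a sufficient belief under an assumed utility gap. In the present game the threshold is exact.

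## V. Worked Example

**Theorem 7.** The plant (1) is regular for every $\mu\in(0,2)$, and

$$
\gamma=\begin{cases}1,&\mu\le1,\\ 1-\log_2\mu,&1\le\mu\le\sqrt2,\\ 1/2,&\mu\ge\sqrt2.\end{cases}
$$

Keep its state space, sensor, initial law, and nominal policy, and let $d$ be $e$ minus its nominal mean. For every nonempty open interval $I\subset(1/2,1)$, there is a nonempty open set of kernels on which $\log V_T/\log T$ converges to a point of $I$.

For instance, $\mu=2^{1/4}$ gives damage $T^{3/4+o(1)}$. This plant has no stealthy attack of linear damage, yet it violates the square-root law by a polynomial factor.

## VI. Conclusion

Under Assumptions 1 and 2, the protection that a Bayesian defense mechanism gives to almost every finite, partially observed plant is determined by the critical moment of its zero dynamics. The square-root law and perfect stealth are the two ends of a continuum. The same exponent governs all equilibria when the expected penalty is high enough.

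Several cases remain open. For nonregular plants we have the lower bound but no matching upper bound in general. Nominal policies on the boundary of the attacker's possibilities lead to one-sided constraints that are not treated here. We also do not determine the factor $T^{o(1)}$, the case $q\ell=d^*$, or the effect of reactions that alter the plant.

## Appendix: Proofs of Propositions

### Common Estimates

Let $c$ be $\min b$ times the smallest entry of $P$ and $P_0$. The flow equation gives, for $x$ compatible with the last letter of $w$,

$$
n_w(x,a)\ge c\nu(w),\qquad \nu(wy)\ge c\nu(w),\qquad \nu(y)\ge c.\tag{3}
$$

We have $\nu(v*w)=\sum_x\bar n_v(x)\mathbb P(Y_{0:|w|}=w|X_0=x)$. The same formula with $P_0$ in place of $\bar n_v$ gives $\nu(w)$. Hence

$$
c\,\nu(v)\nu(w)\le\nu(v*w)\le c^{-1}\nu(v)\nu(w).\tag{4}
$$

Define the subarray $\zeta^v$ by $\zeta^v_w=\zeta_{v*w}$ when $v*w$ is defined, and by zero otherwise. By (4), the numbers $a_v=\|\zeta^v\|_{p,j}$ satisfy

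$$
c\|a\|_{p,k}\le\|\zeta\|_{p,k+j}\le c^{-1}\|a\|_{p,k}.\tag{5}
$$

Since $\nu(w)\ge c^{|w|+1}$, for $p\le p'\le\infty$ we also have

$$
\|\zeta\|_{p,k}\le\|\zeta\|_{p',k}\le c^{-(k+1)(1/p-1/p')}\|\zeta\|_{p,k}.\tag{6}
$$

Thus stability and hyperbolicity are open conditions in $1/p$, and stability passes to smaller $p$.

Let $g$ solve the nominal Poisson equation [17, Ch. 8]. Then the advantage

$$
\Delta(x,a)=d(x,a)+\sum_{x'}P(x'|x,a)g(x')-g(x)
$$

satisfies $\sum_ab(a|x)\Delta(x,a)=0$. Telescoping gives, uniformly in $s$,

$$
\mathbb E^sD_T=\sum_{k=0}^T\mathbb E^s\Delta(X_k,A_k)+O(1).\tag{7}
$$

By Assumption 1, $d^*>0$ is equivalent to $\Delta\not\equiv0$.

### Proof of Theorem 1

*Part 1.* Let $N_k=\sum_{j\le k}\Delta(X_j,A_j)$, with $N_{-1}=0$. This is a $\mathbb P$-martingale whose conditional variances are at least some $v_0>0$. Put $M=\max|\Delta|\sqrt{T+1}$, and let $\tau$ be the first time at which $|N_k|>2M$. Kolmogorov's inequality gives $\mathbb P(\tau\le T)\le1/4$.

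Take $\varepsilon=\min(\Lambda-1,1/2)/(3M)$. At times $k\le\tau$, play $a$ with probability

$$
b(a|x)\,\frac{1+\varepsilon N_{k-1}+\varepsilon\Delta(x,a)}{1+\varepsilon N_{k-1}},
$$

and use $b$ afterwards. The density of the full history is $1+\varepsilon N_{k\wedge\tau}\in[1/2,\Lambda]$, so $L_k\le\Lambda$. Moreover,

$$
\mathbb E^sN_T=\varepsilon\,\mathbb EN_{T\wedge\tau}^2\ge\tfrac34\varepsilon v_0(T+1).
$$

Now apply (7).

*Part 2.* Let $\xi$ be the harmful attack. Some subarray $\xi^y$ has nonzero damage. Its root value is zero, so it remains a silent flow if its first letter is replaced by any other letter. By (4), it also remains $p$-stable. We may therefore assume that all $\xi^y$ are copies of one flow of damage one.

The numbers $a_i=\sum_{|w|=i}\langle\xi^y_w,\Delta\rangle$ do not depend on $y$. They decay exponentially, and telescoping shows that they sum to one.

Start a copy of $\xi$ at every word. That is, with $\varepsilon_j=\varepsilon(j+1)^{-1/p}$, set

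$$
\zeta_u=\sum_{v*w=u}\varepsilon_{|v|}\,\nu(v)\,\xi_w .
$$

This is a silent flow with zero roots. If $p<\infty$, choose $p'>p$ such that $\xi$ is $p'$-stable. Otherwise put $p'=\infty$. By (5),

$$
\|\zeta\|_{p',k}\le c^{-1}\sum_{j\le k}\varepsilon_j\|\xi\|_{p',k-j}\le C\varepsilon_k .
$$

Let $\tau$ be the first time at which $|\zeta_{Y_{0:k}}|>c\nu(Y_{0:k})$. For $p<\infty$, Markov's inequality gives

$$
\mathbb P(\tau<\infty)\le C\sum_k\varepsilon_k^{p'}\le C\varepsilon^{p'}.
$$

For $p=\infty$ and small $\varepsilon$, we have $\tau=\infty$.

Before $\tau$, the sender follows the flow $n+\zeta$, which is nonnegative by (3). From $\tau$ on she uses $b$. Call the resulting flow $f$. Since $\zeta$ is silent, $L_k=1$ for $k\le\tau$. At a word $v$ where she stops, $\bar f_v(x)\le\nu(v)\le\bar n_v(x)/c$. Hence $L_k\le1/c$ forever.

Steps played according to $b$ contribute nothing to (7), and $\langle n_w,\Delta\rangle=0$. The $k$th term of (7) is therefore the sum of $\langle\zeta_w,\Delta\rangle$ over words of level $k$ that have not been stopped. The sum over all words of level $k$ is

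$$
\sum_{j\le k}\varepsilon_ja_{k-j}=(1+o(1))\,\varepsilon_k .
$$

The stopped words contribute at most $C\|\zeta\|_{2,k}\mathbb P(\tau<\infty)^{1/2}$ in absolute value. This is at most $\varepsilon_k/2$ for small $\varepsilon$. Summing over $k$ gives damage of order at least $T^{1-1/p}$.

Finally, replace $f$ by $(1-\eta)n+\eta f$ with a small fixed $\eta>0$. This enforces $L_w\le\Lambda$ and multiplies the sum in (7) by $\eta$. ∎

### Proof of Lemma 1

Write $\|\zeta\|_{(t)}=\sum_kt^{-k}\|\zeta\|_{p,k}$. The operator $\partial$ is bounded in each of these norms. Since $\lambda_p$ takes finitely many values, there are $1<r<r'$ such that it takes none in $[1,r']$.

*Step 1: Distance to a family of subspaces.* For $z\in Z_y$, let $N(z)$ be the infimum of $\|\partial\zeta\|_{(r)}$ over finitely supported balanced arrays with $\zeta_y=z$. This is a seminorm. Let $K_y$ be its kernel, and let $\Pi$ be the orthogonal projection onto $K_y$, applied word by word.

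Finite dimensionality gives $|z-\Pi z|\le CN(z)$. Apply this at each word $v$, using the subarray $\zeta^v$ to bound $N(\zeta_v)$. Minkowski's inequality and (5) give, for finitely supported balanced $\zeta$,

$$
\|\zeta-\Pi\zeta\|_{p,k}\le C\sum_{j\ge0}r^{-j}\|\partial\zeta\|_{p,k+j}.\tag{8}
$$

Summing over $k$ with weights $1$ and $r'^{-k}$ yields

$$
\|\zeta-\Pi\zeta\|_{(1)}\le C\|\partial\zeta\|_{(1)},\qquad
\|\zeta-\Pi\zeta\|_{(r')}\le C\|\partial\zeta\|_{(r)}.\tag{9}
$$

*Step 2: Two operators.* Let $H=\{\sum_y\bar z_y:z_y\in K_y\}$. For $z\in K_y$, take arrays with root $z$ and $\|\partial\zeta\|_{(r)}\to0$. By (8), their level-one values approach the spaces $K_{y'}$. Hence $zP\in H$. It follows that every $K$-valued array has an $H$-valued defect.

Choose linear maps $J_y:H\to K_y$ with $\sum_y\overline{J_yu}=u$. For an $H$-valued family $u$, define $(Ju)_{wy}=J_yu_w$, with zero roots. By (3), $J$ is bounded in each norm $\|\cdot\|_{(t)}$.

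Fix bases $(z_i)$ of the spaces $K_y$. Suppose $R$ maps each $z\in K_y$ linearly to a family supported on words beginning with $y$. For a $K$-valued array $e$, define

$$
(\widehat Re)_{w'}=\sum_{v*w=w'}(Re_v)_w .
$$

Expanding each $e_v$ in the basis and using (5) gives

$$
\|\widehat Re\|_{(t)}\le C\max_i\|Rz_i\|_{(t)}\,\|e\|_{(t)},\tag{10}
$$

where $C$ does not depend on $R$. If each $Rz$ is an array with root $z$, direct substitution gives

$$
(\partial\widehat Re)_w=\sum_y\bar e_{wy}+(\widehat{\partial R}\,e)_w .\tag{11}
$$

*Step 3: Every $z\in K_y$ is the root of a stable silent flow.* For each basis vector $z_i\in K_y$, choose a finitely supported balanced array $\zeta_{(i)}$ on words beginning with $y$, with root $z_i$ and $\|\partial\zeta_{(i)}\|_{(r)}<\varepsilon$. Set $Rz_i=\Pi\zeta_{(i)}$. By (9), $\|\partial Rz_i\|_{(r')}\le C\varepsilon$.

Consider $E=\widehat{\partial R}\,J$ on the Banach space of $H$-valued families with finite $\|\cdot\|_{(r')}$. By (10), its norm is less than one for small $\varepsilon$. Given $z\in K_y$, solve $(I+E)u=\partial Rz$.

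By (11), $Rz-\widehat RJu$ is a silent flow with root $z$. Its norm $\|\cdot\|_{(r')}$ is finite by (10). Therefore $\lambda_p(z)\le r'$, and the choice of $r'$ gives $\lambda_p(z)<1$.

*Step 4: Correction.* Now choose $R$ so that each $Rz_i$ is a $p$-stable silent flow with root $z_i$. Given $\zeta$, let $e$ equal $\Pi\zeta$ at the roots and $J\partial\Pi\zeta$ elsewhere. Put $\xi=\Pi\zeta-\widehat Re$.

By (11), $\xi$ is a silent flow with zero roots. It is $p$-stable because $e$ has finite support. Finally, (9) and (10) give

$$
\|\zeta-\xi\|_{(1)}\le\|\zeta-\Pi\zeta\|_{(1)}+C\|e\|_{(1)}\le C\big(\|\zeta\|_{p,0}+\|\partial\zeta\|_{(1)}\big).\qquad∎
$$

### Proof of Theorem 2

By hypothesis, the attack $\xi$ in Lemma 1 has zero damage. Hence every finitely supported balanced array satisfies

$$
|\langle\zeta,d\rangle|\le C\Big(\|\zeta\|_{p,0}+\sum_k\|\partial\zeta\|_{p,k}\Big).\tag{12}
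$$

We also use that a supermartingale $G$ with values in $[0,\Lambda]$ satisfies

$$
\sum_k\mathbb E|G_{k+1}-G_k|^p\le\Lambda^p.\tag{13}
$$

Indeed, $U=\Lambda-G$ is a nonnegative submartingale, so $\mathbb E(U_{k+1}-U_k)^2\le\mathbb EU_{k+1}^2-\mathbb EU_k^2$. This proves (13) for $p=2$, and boundedness gives the other cases.

*Part 1.* Put $D_{-1}=0$. Let $\vartheta\in\{-1,\dots,T\}$ be any random time with $\vartheta<\tau_\Lambda$. It need not be a stopping time. It suffices to bound $|\mathbb E^sD_\vartheta|$, because $\vartheta$ can be taken to maximize or to minimize $D_t$.

The process $H_k=\mathbb P^s(\vartheta\ge k|X_{0:k},A_{0:k})$ is a $[0,1]$-valued $\mathbb P^s$-supermartingale. It vanishes for $k>T$ and for $k\ge\tau_\Lambda$. Define

$$
f_w(x,a)=\mathbb E^s[H_k;\,Y_{0:k}=w,X_k=x,A_k=a],\qquad
G_w=\frac{|f_w|}{\nu(w)},\qquad \zeta_w=f_w-G_wn_w .
$$

Then $G_k=G_{Y_{0:k}}$ is a $[0,\Lambda]$-valued $\mathbb P$-supermartingale for the filtration of the readings. The array $\zeta$ is balanced and finitely supported, with $\|\zeta\|_{p,0}\le2\Lambda$. For $y=h(x')$,

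$$
(\partial\zeta)_w(x')=\mathbb E^s[H_{k+1}-H_k;\,Y_{0:k}=w,X_{k+1}=x']-(G_{wy}-G_w)\bar n_{wy}(x').
$$

The first term vanishes when $L_w>\Lambda$. Conditional Jensen's inequality therefore gives

$$
\|\partial\zeta\|_{p,k}\le\big(\Lambda^{p-1}\mathbb E^s|H_{k+1}-H_k|^p\big)^{1/p}+\big(\mathbb E|G_{k+1}-G_k|^p\big)^{1/p}.
$$

By Hölder's inequality and (13), the sum over $k$ is at most $2\Lambda(T+1)^{1-1/p}$. Thus (12) gives $|\langle\zeta,d\rangle|\le C\Lambda T^{1-1/p}$.

Finally,

$$
\mathbb E^sD_\vartheta=\langle f,d\rangle=\langle\zeta,d\rangle+\sum_{k\le T}\mathbb E[G_kd(X_k,A_k)].
$$

By the Poisson equation and summation by parts, the last sum equals

$$
\mathbb E[G_0g(X_0)]+\sum_{k\le T}\mathbb E[(G_{k+1}-G_k)g(X_{k+1})].
$$

This is also $O(\Lambda T^{1-1/p})$ by (13). Note that the argument allows any initial state law under $\mathbb P^s$.

*Part 2.* Let $\sigma_0=0$, and let $\sigma_{j+1}$ be the first $k>\sigma_j$ with $L_k>2L_{\sigma_j}$. Condition on the word $v$ observed at time $\sigma_j$. The subsequent process is again controlled through $P$. By (4), its likelihood ratio relative to $\nu$ is at most $L_{v*w}/(cL_v)$, which is at most $2/c$ before $\sigma_{j+1}$.

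Part 1 therefore bounds the expected maximal absolute partial sum within each epoch by $CT^{1-1/p}$. At most $1+\log_2L^*$ epochs start by time $T$, where $L^*=\max_{k\le T}L_k$.

Doob's inequality gives $t\,\mathbb P(L^*>t)\le\mathbb P^s(L^*>t)$. Combining it with

$$
\mathbb P^s(L^*>t)\le\mathbb P^s(L_T>t/2)+(t/2)\,\mathbb P(L^*>t)
$$

gives $\mathbb P^s(L^*>t)\le2\mathbb P^s(2L_T>t)$. The negative part of $\log L_T$ has $\mathbb P^s$-mean at most one. Integration thus yields $\mathbb E^s\log L^*\le2\mathbb E^s\log L_T+C$, which proves the claim.

*Part 3.* The process $1/L_k$ is a nonnegative $\mathbb P^s$-supermartingale. Hence almost surely either $L_k\to\infty$, so that $\pi_k\to1$, or $\tau_\Lambda=\infty$ for some integer $\Lambda$. By Part 1,

$$
\mathbb P^s\Big(\tau_\Lambda=\infty,\ \max_{t\le2^j}|D_t|>j^22^{j(1-1/p)}\Big)\le C\Lambda/j^2 .
$$

The Borel–Cantelli lemma completes the proof. ∎

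### Proof of Lemma 2

Let $\theta<\theta'$ and $t=\theta/\theta'$, so that $P^\theta=tP^{\theta'}+(1-t)\omega$. For a zero-sum vector $z$ we have $zP^\theta=tzP^{\theta'}$. Thus, if $\zeta$ is silent for $P^{\theta'}$, then $(t^{|w|}\zeta_w)$ is silent for $P^\theta$.

Also, $P^\theta\ge t_1P^{\theta'}$ entrywise, where $t_1=t+(1-t)\min\omega\in(t,1]$. The nominal word probabilities therefore satisfy $\nu^\theta(w)\ge t_1^{|w|}\nu^{\theta'}(w)$. It follows that

$$
\lambda_p^\theta(z)\le(t/t_1)\,\lambda_p^{\theta'}(z).
$$

In particular, $\{\lambda_p^{\theta'}\le1\}\subset\{\lambda_p^\theta<1\}$.

Let $m(\theta)=\sum_y\dim\{z\in Z_y:\lambda_p^\theta(z)\le1\}$. If $P^\theta$ is not $p$-hyperbolic, then $m(\theta)\ge1$, and $m(\theta')<m(\theta)$ for every $\theta'>\theta$. This can happen at most $|\mathcal X||\mathcal A|$ times.

For measurability, the set of kernels with $\dim\{z\in Z_y:\lambda_p(z)<t\}\ge i$ is the projection of a Borel set of kernels and $i$-tuples of flows. It is analytic, hence Lebesgue measurable [18]. Hyperbolicity says that these dimensions at $t=1$ equal their limits as $t\downarrow1$, so it is a measurable property.

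The nonhyperbolic set meets each ray from the constant kernel $\omega$ in a finite set. It is therefore null by polar coordinates. Take the union over rational $p$ and $p=\infty$. ∎

### Proof of Theorem 3

Theorem 1 gives $V_T\ge T^{\gamma-o(1)}$. If $\kappa=\infty$, the upper bounds are trivial. Otherwise, apply Theorem 2 along a sequence of hyperbolic $p>\kappa$ decreasing to $\kappa$.

Suppose $\kappa=2$. Since stability is open in $p$, no harmful $2$-stable attack exists. Theorem 2 with $p=2$ and Part 1 of Theorem 1 give Case 1.

Suppose $\kappa=\infty$ and the plant is $\infty$-hyperbolic. Choose $r>1$ such that $\lambda_\infty$ takes no value in $[1,r]$. Choose a finite $p\ge2$ with $c^{-1/p}<r$, and a harmful $p$-stable attack $\xi$.

Every subarray $\xi^v$ is $p$-stable, so (6) gives $\lambda_\infty(\xi_v)<r$. Hence $\lambda_\infty(\xi_v)<1$. On the subspaces $\{\lambda_\infty<1\}$, choose a linear map $R$ such that $Rz$ is an $\infty$-stable silent flow with root $z$.

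Replace $\xi^v$ by $R\xi_v$ at all words of level $N$. The result is an $\infty$-stable zero-dynamics attack. Its damage differs from that of $\xi$ by at most $C\sum_{k\ge N}\|\xi\|_{1,k}$, so it is harmful for large $N$. Theorem 1 gives Case 3.

The last assertion follows from Lemma 2. ∎

### Proof of Theorem 4

Fix a rational $p\ge2$, and let $S_y=\{z\in Z_y:\lambda_p(z)<1\}$. A *certificate* consists of an integer $N\ge1$ and subspaces $W_y\subset Z_y$, with orthogonal projections $\Pi$, such that:

1. Every $z\in W_y$ is the root of a $W$-valued silent flow up to level $N$ with $\|\zeta\|_{p,N}\le(c/2)|z|$.
2. Every silent flow up to level $N$ satisfies $|\zeta_y-\Pi\zeta_y|\le(c/2)\|\zeta-\Pi\zeta\|_{p,N}$ for each $y$.

In the first condition, the intermediate values can be chosen linearly in the root and terminal values. Iterating with (5) then gives $W_y\subset S_y$. By the second condition and (5), the distance of a silent flow from $W$ at least doubles every $N$ levels. Hence a certificate forces $W_y=S_y$.

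Conversely, suppose the plant is $p$-hyperbolic. The family $S$ satisfies the first condition for large $N$, by choosing stable flows on a basis. In the proof of Lemma 1, Step 3 gives $K\subset S$, and truncating stable flows gives $S\subset K$. Truncation also extends (8) to exponentially decaying arrays.

Given a silent flow up to level $N$, project its last level onto $S$ and continue it by stable flows. The only defect is at level $N-1$. Thus (8) gives $|\zeta_y-\Pi\zeta_y|\le Cr^{-N}\|\zeta-\Pi\zeta\|_{p,N}$. A certificate therefore exists.

Next, no harmful $p$-stable attack exists if and only if there are linear functionals $\varphi_y$ on $S_y$ with

$$
\varphi_y(z)=\langle z,d\rangle+\sum_{y'}\varphi_{y'}(z_{y'})
\quad\text{whenever }z\in S_y,\ z_{y'}\in S_{y'},\ \sum_{y'}\bar z_{y'}=zP .
$$

Sufficiency follows by telescoping. For necessity, let $\varphi_y(z)$ be the damage of any stable silent flow that has root $z$ and is supported on words beginning with $y$. This is well defined when no attack is harmful.

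For fixed $N$ and $p$, all these statements are first-order statements over the reals, and so are decidable [19]. Searching over $N$ thus decides whether a harmful $p$-stable attack exists. The search is never wrong, and it halts at hyperbolic $p$.

By (6), a regular plant is hyperbolic on an open dense set of $p$. Run the searches for all rational $p$ in parallel. Starting from $1/2\le\gamma\le1$, their answers give lower and upper bounds converging to $\gamma$. ∎

### Proof of Theorem 5

The limit $\Psi$ exists by (4) and submultiplicativity, and it is log-convex by Hölder's inequality. Silent flows correspond, through $u_w=\bar\zeta_w$, to $F$-valued solutions of

$$
u_w=\sum_{y'}B_{yy'}u_{wy'},\tag{14}
$$

where $y$ is the last letter of $w$. The inverse correspondence is $\zeta_w=(\sum_{y'}u_{wy'})P_y^{-1}$. Let $1\le\alpha\le2$ and $1/p+1/\alpha=1$.

*Suppose $\Psi(\alpha)<1$.* Iterating (14) and applying Hölder's inequality gives

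$$
|u_v|\le C\big(\mathbb E\|B_{Y_{0:k}}\|^\alpha\big)^{1/\alpha}\|\zeta^v\|_{p,k}.
$$

A nonzero silent flow has some $u_v\ne0$, so its growth rate is at least $\Psi(\alpha)^{-1/\alpha}>1$. The plant is thus $p$-hyperbolic and has no nonzero $p$-stable silent flow. Theorem 2 applies if $p<\infty$.

*Suppose $\Psi(\alpha)>1$.* Use Euclidean norms in this paragraph and the next. Let $\varphi\in F_y$ be a unit vector. By irreducibility, the vectors $B_v^\top\varphi$, over words $v$ from $y$ to $y'$, span $F_{y'}$. Words with $|v|\le|\mathcal X|$ suffice, since the total dimension of these spans increases until it stabilizes. By compactness there is $c_1>0$ such that, for every $\varphi$ and $w$, some such $v$ satisfies $|B_{v*w}^\top\varphi|\ge c_1\|B_w\|$. Put

$$
a_k(\varphi)^\alpha=\sum_{|w|=k,\ w\text{ begins with }y}\nu(w)|B_w^\top\varphi|^\alpha .
$$

Using (4) and $a_{k+1}\le Ca_k$, we obtain

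$$
\mathbb E\|B_{Y_{0:k}}\|^\alpha\le C\sum_{i\le|\mathcal X|}a_{k+i}(\varphi)^\alpha\le Ca_k(\varphi)^\alpha .
$$

Hence $a_k(\varphi)\to\infty$ uniformly in $\varphi$.

Now $a_N$ is the support function of the image of the $\|\cdot\|_{p,N}$ unit ball under $(u_w)\mapsto\sum_wB_wu_w$. Given $\varepsilon>0$, for large $N$ every $u\in F_y$ therefore equals $\sum_{|w|=N}B_wu_w$ with $\|(u_w)\|_{p,N}\le\varepsilon|u|$. Fill in the earlier levels by (14), and repeat every $N$ levels. For small $\varepsilon$, (5) shows that every $u\in F_y$ is the root marginal of a $p$-stable silent flow.

Suppose no $p$-stable attack is harmful. A stable silent flow with zero root marginal becomes a zero-dynamics attack when a letter is prefixed, so its damage is zero. The damage of a stable silent flow is then a linear function $\langle u,\psi\rangle$ of its root marginal $u$. Therefore

$$
\langle\bar z,\psi\rangle=\langle z,d\rangle+\langle zP,\psi\rangle
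$$

for every $z\in\mathbb R^{\mathcal X_y\times\mathcal A}$ such that $zP$ has zero mass on each $\mathcal X_{y'}$. On $\mathcal X_y\times\mathcal A$, the function $d-\psi+P\psi$ is consequently a linear combination of the functions $P(\mathcal X_{y'}|\cdot)$. This is (2), a contradiction. Theorem 1 therefore applies.

Cases 1 and 3 follow by taking $\alpha=2$ and $\alpha=1$. In Case 2, log-convexity gives a unique root in $(1,2)$, with $\Psi<1$ to its left and $\Psi>1$ to its right. Let $\alpha$ approach the root from both sides.

*Genericity.* Invertibility is clearly generic. The map $P\mapsto B$ is matrix inversion followed by an affine surjection, so preimages of null sets are null. If all $B_{yy'}$ are invertible, a nontrivial invariant family gives a nontrivial common invariant subspace of $B_{yy}$ and $B_{yy'}B_{y'y}$ for $y\ne y'$. Almost every pair of matrices has none.

Finally, the functions (2) span a space of dimension at most $|\mathcal Y|^2+|\mathcal X|-|\mathcal Y|$, which is less than $|\mathcal X||\mathcal A|$. ∎

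### Proof of Theorem 6

Let $\Lambda_0=(1-\pi_0)/\pi_0>1$. Let $\rho_k$ be the aware receiver's alarm probability given $Y_{0:k}$. All words have positive nominal probability, so her optimality gives $\rho_k=1$ if $L_k>\Lambda_0$ and $\rho_k=0$ if $L_k<\Lambda_0$. Put $A(s')=\sum_{k\le T}\mathbb E^{s'}\rho_k$. The strategy $s$ maximizes $\mathbb E^{s'}D_T-q\ell A(s')$.

The average-reward optimality equation [17, Ch. 8] provides $g^*$ with

$$
d^*+g^*(x)=\max_a\Big[d(x,a)+\sum_{x'}P(x'|x,a)g^*(x')\Big].\tag{15}
$$

Deviating to a policy that attains this maximum proves Part 2.

If $s'$ has likelihood ratio at most $\Lambda_0$, then $A(s')\le A(s)$, because $\rho_k>0$ implies $L_k\ge\Lambda_0$. Hence $\mathbb E^sD_T\ge\mathbb E^{s'}D_T$. Theorem 3 gives the lower bound in Part 1.

The upper bounds are trivial if $\kappa=\infty$. Otherwise, fix a hyperbolic $p>\kappa$, and choose $K$ with $q\ell(1-\Lambda_0/K)>d^*$. Let $R=\sum_{k\le T}\mathbb P^s(\tau_K\le k)$. Theorem 2 before $\tau_K$, and (15) from $\tau_K$ on, give

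$$
\mathbb E^sD_T\le CT^{1-1/p}+d^*R.\tag{16}
$$

On the other hand, $(L_k-1)\rho_k\ge(L_k-\Lambda_0)^+$ and $K\,\mathbb P(\tau_K\le k)\le\mathbb P^s(\tau_K\le k)$. Therefore

$$
A(s)-A(b)\ge\sum_{k\le T}\mathbb E[L_k-\Lambda_0;\,\tau_K\le k]\ge(1-\Lambda_0/K)R .
$$

Comparison with the deviation $b$ yields

$$
\mathbb E^sD_T+C\ge q\ell\big(A(s)-A(b)\big)\ge q\ell(1-\Lambda_0/K)R.\tag{17}
$$

By (16), (17), and the choice of $K$, both $R$ and $\mathbb E^sD_T$ are $O(T^{1-1/p})$. Since $A(s)\ge\Lambda_0A(b)$, (17) gives the same bound for $A(s)$. Let $p\downarrow\kappa$. ∎

### Proof of Theorem 7

For (1), $\nu(w)=2^{-|w|-1}$. We can take $g=e$, which gives $\Delta=a(\mu e+1)/8\not\equiv0$. Thus Assumption 2 holds.

A vector $z\in Z_y$ is determined by its three moments $\langle z,e\rangle$, $\langle z,a\rangle$, and $\langle z,ea\rangle$. Substitution into (1) shows that a balanced array is silent exactly when

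$$
\langle\zeta_w,ea\rangle=4\langle\zeta_w,e\rangle,\qquad
\langle\zeta_{w+},e\rangle=\frac\mu2\langle\zeta_w,e\rangle,\qquad
\langle\zeta_{w-},e\rangle=\frac18\langle\zeta_w,a\rangle .
$$

Here $+$ and $-$ denote the readings $1$ and $-1$. The moments $\langle\zeta_w,a\rangle$ are free.

A nonzero silent flow has a nonzero $e$-moment at some word. Along the subsequent run of ones, this moment is multiplied by $\mu/2$ at each step. Hence

$$
\operatorname{gr}_p(\zeta)\ge(\mu/2)\,2^{1-1/p}=\mu2^{-1/p}.
$$

Equality holds if only finitely many $a$-moments are nonzero. The plant is therefore $p$-hyperbolic unless $\mu=2^{1/p}$.

Start from zero roots, and give a single word of level one the $a$-moment $8$. This yields a zero-dynamics attack of damage $1/(1-\mu/2)$. A harmful $p$-stable attack thus exists exactly when $\mu<2^{1/p}$, which proves the formula for $\gamma$.

For the second assertion, choose $\mu$ with $1-\log_2\mu\in I$. The plant is square with invertible $P_y$. Identify each $F_y$ with $\mathbb R$ through the $e$-moment. Then

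$$
B_{y+}=2/\mu,\qquad B_{y-}=0,\qquad \Psi(\alpha)=\tfrac12(2/\mu)^\alpha .
$$

Given $\eta>0$, a sufficiently small change of $P$ changes each $B_{yy'}$ by at most $\eta$. It changes $\nu(w)$ by a factor between $(1-\eta)^{|w|}$ and $(1+\eta)^{|w|}$. Hence $\Psi$ changes by a uniformly small amount on $[1,2]$. In a neighborhood of (1), Assumption 2 holds, $\Psi(1)<1<\Psi(2)$, and the root satisfies $1/\alpha\in I$.

Within this neighborhood, consider the kernels for which the $2\times2$ matrix $(B_{yy'})$ has nonzero entries and nonzero determinant. They form an open set, which is nonempty by the genericity argument in Theorem 5. Nonzero entries give irreducibility.

If $d$ had the form (2), pairing it with $uP_y^{-1}$ for $u\in F_{y'}$ would give numbers $\psi_y$ with $(\psi_y-1)B_{yy'}=\psi_{y'}$ for all $y,y'$. No $\psi_y$ can equal one, since that would force all of them to vanish. So $(B_{yy'})$ would have rank at most one, a contradiction. Theorem 5 now applies. ∎

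## References

[1] H. Sasahara and H. Sandberg, "Asymptotic security using Bayesian defense mechanism with application to cyber deception," *IEEE Trans. Autom. Control*, 2024; arXiv:2201.02351.

[2] E. D. Santi, G. Chen, and D. Gündüz, "A square-root law for covert control of Markov decision processes," arXiv:2612.48345.

[3] E. D. Santi, G. Chen, D. Gündüz, and A. Cohen, "Covert adversarial actuators in finite MDPs," *Proc. IEEE ISIT*, 2025.

[4] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

[5] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[6] T. Filler, A. D. Ker, and J. Fridrich, "The square root law of steganographic capacity for Markov covers," *Proc. SPIE*, 2009.

[7] A. Russo and A. Proutiere, "Balancing detectability and performance of attacks on the control channel of Markov decision processes," *Proc. Amer. Control Conf.*, 2022.

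[8] M. O. Karabag, M. Ornik, and U. Topcu, "Exploiting partial observability for optimal deception," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[9] H. Ma, C. Shi, S. Han, M. R. Dorothy, and J. Fu, "Covert planning against imperfect observers," *Proc. AAMAS*, 2024.

[10] N. Fijalkow, S. Kiefer, and M. Shirmohammadi, "Trace refinement in labelled Markov decision processes," arXiv:1510.09102.

[11] A. Teixeira, I. Shames, H. Sandberg, and K. H. Johansson, "A secure control framework for resource-limited adversaries," *Automatica*, vol. 51, 2015.

[12] C.-Z. Bai, F. Pasqualetti, and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," *Automatica*, vol. 82, 2017.

[13] M. Athans, R. Ku, and S. B. Gershwin, "The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty," *IEEE Trans. Autom. Control*, vol. 22, 1977.

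[14] G. Ranade and A. Sahai, "Control capacity," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[15] K. Palmer, *Shadowing in Dynamical Systems*. Kluwer, 2000.

[16] J. Azéma, "Quelques applications de la théorie générale des processus I," *Invent. Math.*, vol. 18, 1972.

[17] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994.

[18] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[19] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
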